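# Source Separation with Side Information for Arbitrary Independent Sources: Subspace Conditions for Approximate De-Mixing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that the subspace condition governing the separation of Gaussian sources extends, in approximate form, to all independent sources with finite second moments. One observes the sum of two sources in $\mathbb R^n$ in white Gaussian noise, together with side information on each. Let $k_i$ be the information that an interference-free observation would add about source $i$. We prove that each source has a subspace of dimension at most $L(\varepsilon)k_i$ with the following property. Once this subspace is attenuated, the mixture with any independent source is as informative as two separate observations, up to $\varepsilon(k_1+k_2)$ nats. The subspace depends neither on the other source nor on the realization of the side information. The factor $L(\varepsilon)=\exp(O(\varepsilon^{-1}\log^3(1/\varepsilon)))$ depends neither on $n$ nor on the signal-to-noise ratio, and exponential growth in $1/\varepsilon$ is necessary. With $4\varepsilon(k_1+k_2)$ further nats, the sources can be de-mixed modulo the intersection of their subspaces, with an error controlled by $k_1+k_2$, the noise level and the angle between the subspaces. For finite alphabets we obtain an inverse theorem for sumsets in $\mathbb R^n$.

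## 1. INTRODUCTION

Source separation asks for the components of a signal given their sum. In applications such as the X-ray imaging of double-sided paintings [1], the decoder also holds a signal correlated with each component. A basic question is what can prevent separation in this setting.

Building on [2], Sabetsarvestani, Renna, Kiraly and Rodrigues [3] studied this question for Gaussian and Gaussian mixture priors. For Gaussian sources, given enough measurements, the error vanishes with the noise exactly when the images of the two conditional covariance matrices intersect trivially. For mixtures, this condition is imposed on every choice of class labels. Guarantees for broader classes of signals appear in [4, 5], where a generic or random linear map is applied to one source before mixing. That map puts the sources in general position, so these guarantees do not describe the obstructions for a given pair.

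One might expect subspaces to appear in [3] only because the prior is built from them. We show that they appear for every prior. A source carrying $k_1$ nats has a single subspace of dimension $O_\varepsilon(k_1)$ outside which it causes and suffers almost no interference. This holds even when its covariance has full rank and is far above the noise in every direction.

The closest earlier results belong to additive combinatorics. The polynomial Freiman–Ruzsa theorem [6], combined with [7], shows that a subset of $\mathbb Z^n$ with small doubling has a large part of low dimension. De-mixing concerns the opposite regime, where the sum loses only a small fraction of the information in the summands. Cohen and Zakharov [8] treated this regime over $\mathbb F_2^n$, using [6]. They showed that two independent variables have almost no additive interaction modulo a subspace of dimension proportional to their total entropy. Park [9] showed that exponential dependence on $1/\varepsilon$ is the right order in a one-variable form of that statement.

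Our theorem has the same shape as that of [8]. It concerns real sources, allows noise and side information, and gives a subspace determined by one source alone. Its proof is analytic and does not use [6]. It does not replace [6, 7] for very small doubling, since our dimension bound scales with the entropy.

The guarantees are approximate, with a loss of $\varepsilon(k_1+k_2)$ nats, and Section 4 shows that some loss is unavoidable. They are informative when $n$ is large compared with the information in a source. We do not study efficient decoders or the least number of compressive measurements.

The notation is as follows. Logarithms are natural, $\mathbf I$ is the identity, and $\preceq$ is the positive semidefinite order. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. Entropy, differential entropy and mutual information are $H$, $h$ and $I$. Unless defined otherwise, $g,g',g_i$ are standard Gaussian vectors independent of everything else. The letter $C$ denotes absolute constants.

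## 2. PROBLEM STATEMENT

We consider the model

$$v=x_1+x_2+\sigma g,\qquad \sigma>0. \tag{1}$$

The sources $x_1,x_2\in\mathbb R^n$ have finite second moments. The decoder sees $v$ and $y=(y_1,y_2)$, where each $y_i$ takes values in a standard Borel space. The pairs $(x_1,y_1)$ and $(x_2,y_2)$ are independent, and their laws are known but otherwise arbitrary. We write $x=(x_1,x_2)$. A fixed measurement matrix $\Phi$ is covered by treating $\Phi x_i$ as the sources.

Our conditions involve three quantities.

- The *innovation covariance* is $\Sigma_{x_i|y_i}=\mathbb E\,\mathrm{Cov}(x_i|y_i)$.
- The *innovation information* is $k_i=I(x_i;x_i+\sigma g\,|\,y_i)$, and $k=k_1+k_2$. For a discrete source, $k_i\le H(x_i|y_i)$. For a Gaussian innovation of rank $r$, it grows like $r\log(1/\sigma)$.
- The *interference* in an observation $o$ is $I(x_1;x_2|o,y)$.

By independence and the chain rule,

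$$\begin{aligned} I(x_1;x_2|o,y)&=I(x_1;o|x_2,y)-I(x_1;o|y)\\ &=I(x_1;o|x_2,y)+I(x_2;o|x_1,y)-I(x;o|y).\end{aligned} \tag{2}$$

Thus the interference is the information about one source that is lost because the other is present.

## 3. SOURCE SEPARATION WITH SIDE INFORMATION

We treat general sources in noise first, and then finite-alphabet sources without noise. Throughout, $0<\varepsilon\le1/2$ and

$$L=\exp\big(C\varepsilon^{-1}\log^3(1/\varepsilon)\big)$$

for a sufficiently large absolute constant $C$. The proofs are in the appendices.

### 3.1. General Sources

**Theorem 1.** For every $\sigma>0$ and every law of $(x_1,y_1)$ as in Section 2, there exist a subspace $W_1$ with $\dim W_1\le Lk_1$ and a symmetric matrix $0\prec B_1\preceq\mathbf I$, equal to the identity on $W_1^\perp$, such that for every independent pair $(x_2,y_2)$,

$$I\big(x_1;x_2\,\big|\,B_1(x_1+x_2)+\sigma g,\ y\big)\le\varepsilon k. \tag{3}$$

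In particular, if $P_1$ is the orthogonal projection onto $W_1^\perp$, then

$$I(x_i;v|y)\ \ge\ I(x_i;P_1x_i+\sigma g\,|\,y_i)-\varepsilon k,\qquad i=1,2. \tag{4}$$

By (4), the mixture says almost as much about each source as an interference-free observation with $W_1$ erased, at the same noise level. We call $W_1$ the *effective subspace* of the first source, and define $W_2$ and $P_2$ likewise.

**Remark 3.1.** The construction gives $W_1\subseteq\mathrm{Im}\,\Sigma_{x_1|y_1}$. For jointly Gaussian $(x_1,y_1)$, equality holds for all small $\sigma$, so the subspaces of [3] are recovered. At the other extreme, if $\Sigma_{x_1|y_1}\preceq\sigma^2\mathbf I/L$, then $W_1=\{0\}$ and $B_1=\mathbf I$.

**Remark 3.2.** The theorem also covers more than two independent sources. One takes $x_2$ to be the sum of the others, and by (2) its innovation information is at most the sum of theirs.

Since each effective subspace depends on one source only, the two can be used together. Their intersection then plays the role that it has in the Gaussian case.

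**Theorem 2.** In model (1), let $q_i=\sqrt\varepsilon\,P_ix_i+\sigma g_i$ and $e_i=x_i-\mathbb E[x_i|v,y,q_1,q_2]$. Then, for $i=1,2$,

$$I(x_i;q_i|v,y)\le2\varepsilon k, \tag{5}$$

$$\mathbb E\big[e_i^T(P_1+P_2)e_i\big]\le16\sigma^2k. \tag{6}$$

Hence $\mathbb E|Pe_i|^2\le16\sigma^2k/\lambda$, where $P$ projects onto $(W_1\cap W_2)^\perp$ and $\lambda$ is the least nonzero eigenvalue of $P_1+P_2$ (or $1$ if there is none).

The left side of (5) is the Wyner–Ziv rate [10] of the description $q_i$, sent by a helper who sees only $x_i$. The number $\lambda$ measures the angle between $W_1$ and $W_2$ away from their intersection. For comparison, the general error bound for an interference-free observation is $2\sigma^2k_i$.

When the energy of a source is proportional to its information, the subspace condition is also necessary.

**Theorem 3.** Consider a sequence of pairs $(x_1,y_1)$ with $k_1>0$, along which $n$ and $\sigma$ may vary, and the following statements.

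1. For every sequence of subspaces $W$ with $\dim W=O(k_1)$, we have $I(x_1;P_{W^\perp}x_1+\sigma g|y_1)=(1-o(1))k_1$.
2. For every sequence of independent pairs $(x_2,y_2)$ with $k_2=O(k_1)$, we have $I(x_1;v|y)=(1-o(1))k_1$.

Statement 1 implies statement 2. If $\mathrm{tr}\,\Sigma_{x_1|y_1}=O(\sigma^2k_1)$, the two are equivalent.

The proof of Theorem 1 has three steps.

- **Smoothing step.** If the gradient of a convex function of a Gaussian vector is centered and has small covariance, a little noise makes its conditional mean small. This is a noise sensitivity estimate in the spirit of [11, 12].
- **Transport step.** We write the mixture as Gaussian noise plus two convex gradients, one per source. If the first source has small covariance, its gradient can almost be subtracted after a hint carrying little information. Optimal transport was used for interference channels in [13], and combined with Gaussian rotations in [14].
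- **Filtering step.** A variational choice of $B_1$ makes the error covariance small at all coarser noise levels simultaneously. We then sum over dyadic noise levels, as in multiscale entropy arguments such as [15].

### 3.2. Finite-Alphabet Sources

Because $L$ does not depend on $\sigma$, we can let the noise vanish.

**Theorem 4.** To each pair $(x_i,y_i)$ in which $x_i$ takes finitely many values, one can assign a subspace $W_i$ with $\dim W_i\le LH_i$, where $H_i=H(x_i|y_i)$, so that any two independent such pairs satisfy

$$H(P_ix_i\,|\,x_1+x_2,y)\le2\varepsilon(H_1+H_2),\qquad i=1,2, \tag{7}$$

$$H(Px_1,Px_2\,|\,x_1+x_2,y)\le4\varepsilon(H_1+H_2). \tag{8}$$

Here $P_i$ projects onto $W_i^\perp$ and $P$ onto $(W_1\cap W_2)^\perp$.

In particular, if $W_1\cap W_2=\{0\}$, the mixture and side information leave at most a fraction $4\varepsilon$ of the innovation entropy unresolved.

**Remark 3.3.** Without side information, (7) gives $H(x_1+x_2)\ge(1-2\varepsilon)(H_1+H_2)-H(x_1|P_1x_1)$. Taking uniform laws, every finite nonempty $A\subset\mathbb R^n$ has a subspace $W$ of dimension at most $L\log|A|$ such that

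$$|A+A'|\ \ge\ \frac{(|A||A'|)^{1-2\varepsilon}}{\max_z|A\cap(z+W)|}$$

for every finite nonempty $A'\subset\mathbb R^n$, where $|\cdot|$ denotes cardinality. If $|A+A|\le|A|^{2-\alpha}$, some translate of $W$ therefore contains at least $|A|^{\alpha-4\varepsilon}$ points of $A$. This is a real counterpart of the theorem of [8].

## 4. TIGHTNESS OF THE RESULTS

Sparse signals show that $\log L$ has the right order up to logarithmic factors.

**Proposition 1.** Suppose that $N=\lfloor e^{1/(24\varepsilon)}\rfloor\ge2$. Neither (4) nor (7) holds in general with $L$ replaced by a number smaller than $N/(12\log^2N)$, even for sources of arbitrarily large entropy.

*Proof.* Let $x_1,x_2$ each consist of $s$ independent blocks, uniform on the standard basis of $\mathbb R^N$, with no side information. Then $H_i=s\log N$. In each block the two vectors can be exchanged without changing the sum, so

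$$H(x_1|x_1+x_2)=s(1-1/N)\log2\ge s/3.$$

Fix a subspace $W$. Let $W^{(b)}$ consist of the $b$-th blocks of those vectors of $W$ that vanish in all earlier blocks, so that $\sum_b\dim W^{(b)}=\dim W$. Given $P_{W^\perp}x_1$ and the earlier blocks, block $b$ is known modulo $W^{(b)}$. At most $2\dim W^{(b)}$ basis vectors are congruent to another basis vector modulo $W^{(b)}$. The chain rule gives

$$H(x_1|P_{W^\perp}x_1)\le\frac{2\log N}{N}\dim W.$$

Inequality (7), with $W=W_1$, implies

$$H(x_1|x_1+x_2)\le H(x_1|P_{W^\perp}x_1)+4\varepsilon s\log N.$$

So does (4), for a limit $W$ of the subspaces $W_1$ as $\sigma\to0$, by the limiting argument in the proof of Theorem 4. Since $4\varepsilon\log N\le1/6$, we obtain $\dim W\ge sN/(12\log N)=H_1N/(12\log^2N)$. ∎

In this example, exact recovery modulo $W$ from the mixture alone requires $\dim W\ge H_1N/(6\log^2N)$ for every $N\ge2$. No fixed multiple of $H_1$ therefore suffices when $\varepsilon=0$.

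## 5. CONCLUSION

Every source with finite second moment has an effective subspace whose dimension is at most proportional to its innovation information. Up to a small fraction of the total information, two independent sources can be de-mixed modulo the intersection of these subspaces. For Gaussian sources at low noise, they are the images of the conditional covariances. It remains open whether $L$ can be taken to be $e^{O(1/\varepsilon)}$, and for which priors the de-mixing can be done efficiently.

## APPENDIX A. THE SMOOTHING STEP

For a tensor $A$ and a set $S$ of its indices, let $A_{[S]}$ be the matrix whose rows are indexed by $S$ and whose columns are indexed by the remaining indices. For a matrix $X$ and $\alpha>0$, put

$$\psi_\alpha(X)=\max_{\|Z\|\le\alpha}\big(2\langle Z,X\rangle-|Z|^2\big).$$

This equals the sum of $\int_0^s2\min(t,\alpha)\,dt$ over the singular values $s$ of $X$. The function $\psi_\alpha$ is even and convex, and it does not increase when $X$ is multiplied by an orthogonal projection. For $K\ge1$ we have $\psi_{K\alpha}\le K\psi_\alpha$ and $\psi_\alpha(KX)\le K^2\psi_\alpha(X)$. Also,

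$$\psi_\alpha(X'+X'')\le2\alpha\|X'\|_*+|X''|^2. \tag{9}$$

Let $A^{ab}$ be the random matrix obtained by contracting every index of $A$ other than $a,b$ with its own independent standard Gaussian vector. Set

$$\Psi_\alpha(A)=\sum_{a<b}\mathbb E\,\psi_\alpha(A^{ab}).$$

Applying an orthogonal projection to one index of $A$ does not increase $\Psi_\alpha$. For terms in which that index is contracted, this follows from Jensen's inequality.

**Lemma 1.** Let $A$ have order $m\ge2$, with $\|A_{[a]}\|\le\alpha$ for all indices $a$ except possibly one. Then $\Psi_\alpha(A)\ge c_m|A|^2$, where $c_m=14^{-m}(m!)^{-3}$.

*Proof.* By scaling, take $\alpha=1$. For $m=2$ we have $\|A\|\le1$, so $\Psi_1(A)=|A|^2$.

Let $m\ge3$, and let the exceptional index be the last one. Write $A(g)$ for the contraction of that index with $g$, and put $K=7m^2$. For $a<m$, let $\Pi_a$ project index $a$ onto the left singular vectors of $A(g)_{[a]}$ with singular values above $K$. These random projections commute, and $\mathbb E\,\mathrm{rank}\,\Pi_a\le|A|^2/K^2$, where the rank is taken on index $a$. We claim that

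$$\mathbb E|\Pi_a\Pi_bA(g)|^2\le|A|^2/m^2\qquad(a<b<m). \tag{10}$$

The splitting used to prove this is modeled on the operator form of weak monotonicity in [16]. Group the indices other than $a,b,m$ into one index $c$. The singular value decomposition of $A_{[a,m]}$ reads $A=\sum_rs_rU_r\otimes V_r$. Here the $U_r$ are orthonormal matrices with indices $(a,m)$, and the $V_r$ are orthonormal matrices with indices $(b,c)$. The hypotheses on $a$ and $b$ say that

$$\sum_rs_r^2U_rU_r^T\preceq\mathbf I,\qquad\sum_rs_r^2V_rV_r^T\preceq\mathbf I.$$

Let $A'$ collect the terms with $s_r\le1$, and let $A''=A-A'$. Then $\|A'_{[a]}\|$, $\|A'_{[a,m]}\|$ and $\|A''_{[b]}\|$ are at most $1$. Moreover $A''_{[b,m]}=\sum_{s_r>1}(s_rV_r\otimes\mathbf I)(\mathbf I\otimes U_r^T)$. The operator Cauchy–Schwarz inequality gives

$$\|A''_{[b,m]}\|^2\le\Big\|\sum_{s_r>1}s_r^2V_rV_r^T\Big\|\,\Big\|\sum_{s_r>1}U_rU_r^T\Big\|\le1.$$

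Write $X=A'(g)_{[a]}=\sum_lg^{(l)}X_l$, where $g^{(l)}$ are the coordinates of $g$. The bounds on $A'$ say that $\sum X_lX_l^T$ and $\sum X_l^TX_l$ are at most $\mathbf I$. Both have trace $|A'|^2$. Wick's formula and $\mathrm{tr}(Z^2)\le|Z|^2$ yield

$$\mathbb E|XX^T|^2\le\Big|\sum X_lX_l^T\Big|^2+2\Big|\sum X_l^TX_l\Big|^2\le3|A|^2.$$

By Cauchy–Schwarz,

$$\mathbb E|\Pi_aA'(g)|^2=\mathbb E\,\mathrm{tr}(\Pi_aXX^T)\le\sqrt3\,|A|^2/K.$$

The same bound holds for $\Pi_bA''(g)$. So the left side of (10) is at most $4\sqrt3|A|^2/K$, which proves the claim.

Since the projections commute,

$$\sum_{b<m}\ \prod_{a<m,\,a\ne b}(\mathbf I-\Pi_a)+\sum_{a<b<m}\Pi_a\Pi_b\succeq\mathbf I.$$

Let $D$ have the largest norm among the $m-1$ tensors $\prod_{a\ne b}(\mathbf I-\Pi_a)A(g)$. By (10), $\mathbb E|D|^2\ge|A|^2/(2m)$. Also $\|D_{[a]}\|\le K$ for all indices but one. Induction now gives

$$\Psi_1(A)\ge\mathbb E\Psi_1(A(g))\ge\mathbb E\Psi_1(D)\ge\frac{\mathbb E\Psi_K(D)}K\ge\frac{c_{m-1}}{14m^3}|A|^2.\qquad∎$$

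**Lemma 2.** Let $z$ be standard Gaussian and independent of $y$. Let $u=u(y,z)$ be measurable and, for each $y$, the gradient in $z$ of a smooth convex function. Suppose that $0<\delta\le1$ and

$$\mathbb Eu=0,\qquad\mathbb Euu^T\preceq\delta\mathbf I,\qquad\mathbb E|u|^2\le\mathcal E,\qquad\mathbb E\langle u,z\rangle\le\mathcal E.$$

Define $\mathsf S_tu(z)=\mathbb E_{y,g}\,u(y,tz+\sqrt{1-t^2}\,g)$. Then for $0<\rho<1$ and every integer $J\ge2$,

$$\mathbb E|\mathsf S_\rho u(z)|^2\le\big(J^{CJ}\delta^{1/3}+\rho^{2J}\big)\mathcal E.$$

*Proof.* Let $\mathbb E[u|z]=\sum_{j\ge1}f_j(z)$ be the Hermite expansion. Then $\mathsf S_tu=\sum t^jf_j$ and $\mathbb E|\nabla f_j|^2=j\,\mathbb E|f_j|^2$.

For $0<t<1$, the map $\mathsf S_tu$ is smooth and is an average of cyclically monotone maps. It is therefore the gradient of a convex function. Hence

$$G_t:=t^{-1}\nabla\mathsf S_tu=\sum_{j\ge1}t^{j-1}\nabla f_j$$

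is symmetric and positive semidefinite, and

$$\mathbb E\|G_t\|_*=\mathbb E\,\mathrm{tr}\,G_t=\mathbb E\langle u,z\rangle\le\mathcal E.$$

In particular each $\nabla f_j$ is symmetric.

Fix $j\ge1$, and put $d=j+1$ and $p=j-1$. The leading part of $f_j$ is $A(\cdot,z,\dots,z)/j!$ for a tensor $A$ of order $d$, which is fully symmetric because $\nabla f_j$ is symmetric. Orthogonality of Hermite polynomials gives

$$A_{[1]}A_{[1]}^T/j!=\mathbb Ef_jf_j^T\preceq\delta\mathbf I.$$

So Lemma 1 applies with $\alpha=\sqrt{j!\,\delta}$.

For $p=0$ we have $A=\nabla f_1$. For $p\ge1$, polarization with independent uniform signs $\omega_i$ gives

$$A(\cdot,\cdot,g_1,\dots,g_p)=p^{p/2}\,\mathbb E_\omega\Big[\omega_1\cdots\omega_p\,\nabla f_j\Big(p^{-1/2}\sum_i\omega_ig_i\Big)\Big].$$

Lemma 1 and Jensen's inequality therefore imply

$$\mathbb E|f_j|^2\le d^{Cd}\,\mathbb E\,\psi_\alpha(\nabla f_j(z)). \tag{11}$$

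By Lagrange interpolation at $1,\dots,2d$, there are numbers $\gamma_1,\dots,\gamma_{2d}$ with $\sum|\gamma_l|\le d^{Cd}$ and $\sum_l\gamma_ll^q=1_{\{q=p\}}$ for $0\le q<2d$. For $0<t\le1/(4d)$,

$$\nabla f_j=t^{-p}\sum_l\gamma_lG_{lt}-\sum_{q\ge2d}t^{q-p}\Big(\sum_l\gamma_ll^q\Big)\nabla f_{q+1}.$$

The first term has mean nuclear norm at most $d^{Cd}t^{-d}\mathcal E$. By orthogonality, the second has mean square norm at most

$$d^{Cd}\,t^{-2p}\sup_{q\ge2d}\big[(q+1)(2dt)^{2q}\big]\,\mathcal E\le d^{Cd}t^{2d}\mathcal E.$$

Take $t=\delta^{1/(6d)}/(4d)$. Then (9) and (11) give $\mathbb E|f_j|^2\le d^{Cd}\delta^{1/3}\mathcal E$. We use this bound for $j<J$, and the bound $\sum_{j\ge J}\rho^{2j}\mathbb E|f_j|^2\le\rho^{2J}\mathcal E$ for the remaining terms. ∎

## APPENDIX B. THE TRANSPORT STEP

We use two known results.

**Fact 1** [17, 18]. Let $x\in\mathbb R^n$ have finite second moment, and let $y$ be side information. For $Q\succeq0$ put

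$$\mathcal J(Q)=I(x;Q^{1/2}x+g|y),\qquad M(Q)=\mathbb E\,\mathrm{Cov}(x|Q^{1/2}x+g,y).$$

Observations with precisions $Q,Q'$ and independent noises are equivalent to one with precision $Q+Q'$. The function $\mathcal J$ is nondecreasing, $M$ is nonincreasing, and $\nabla\mathcal J=M/2$ for $Q\succ0$. In particular $t\mapsto\mathcal J(tQ)$ is concave, and

$$\mathrm{tr}\,QM(Q)\le2\mathcal J(Q)\le\mathrm{tr}\,QM(0).$$

**Fact 2.** Let $e^{-V}$ be a smooth positive probability density on $\mathbb R^n$ with finite second moment and $\nabla^2V\preceq\mathbf I$. The Brenier map from it to the standard Gaussian law, which is the gradient of a convex function, is a smooth diffeomorphism [19, Corollary 5]. It is $1$-Lipschitz by Caffarelli's theorem [20], in the form given in [21, Theorem 1].

Brenier maps can be chosen measurably in a parameter [22]. The next two lemmas may therefore be applied to conditional laws.

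**Lemma 3.** Let $x\in\mathbb R^n$ be centered with finite second moment. There is a diffeomorphism $T(z)=z+u(z)$, with $u$ the gradient of a smooth convex function, such that $z=T^{-1}(x+g)$ is standard Gaussian. Writing $u=u(z)$, we have:

(a) $\mathbb Eu=0$, $\mathbb Euz^T=\mathbb E\nabla u\succeq0$, and $2\mathbb E\nabla u+\mathbb Euu^T=\mathbb Exx^T$;

(b) $I(x;x+g)=\mathbb E\log\det(\mathbf I+\nabla u)\le\mathbb E\langle x,z\rangle$;

(c) $\mathbb E\langle u,z'\rangle\le\mathbb E\langle u,z\rangle$ for every standard Gaussian $z'$ on the same probability space.

*Proof.* The density $e^{-V}$ of $x+g$ satisfies $\nabla^2V=\mathbf I-\mathrm{Cov}(x|x+g)\preceq\mathbf I$. Let $T$ be the inverse of the map in Fact 2. Its Jacobian is symmetric and at least $\mathbf I$, so $u=\nabla\phi$ with $\phi$ convex.

Gaussian integration by parts gives $\mathbb Euz^T=\mathbb E\nabla u$. A cutoff argument justifies this, since $u$ is square integrable and $\nabla u\succeq0$. Comparing moments in $z+u=x+g$ then proves (a).

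The equality in (b) is the change of variables formula for entropy. For the inequality,

$$\mathbb E\log\det(\mathbf I+\nabla u)\le\mathbb E\,\mathrm{tr}\nabla u=\mathbb E\langle x+g-z,z\rangle\le\mathbb E\langle x,z\rangle,$$

because $\mathbb E\langle g,z\rangle\le n$.

For (c), take expectations in $\phi(z')\ge\phi(z)+\langle u,z'-z\rangle$. The function $\phi$ is integrable by the Gaussian Poincaré inequality. ∎

**Lemma 4.** Keep the notation of Lemma 3, and let $\rho,\eta>0$ satisfy $\rho^2+\eta^2=1$. Let $x,N,\zeta$ be independent, with $N,\zeta$ standard Gaussian. There are independent standard Gaussian vectors $N^*,\xi$, which are functions of $(x,N,\zeta)$, such that

$$\rho x+N=N^*+\rho\,u(\rho N^*+\eta\xi),\qquad I(\xi;x,N)\le\eta^2I(x;x+g).$$

*Proof.* Define

$$g=\rho N+\eta\zeta,\quad g'=\eta N-\rho\zeta,\quad z=T^{-1}(x+g),$$

$$N^*=\rho z+\eta g',\quad\xi=\eta z-\rho g'.$$

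The vectors $z,g'$ are independent standard Gaussians, and hence so are $N^*,\xi$. We have $z=\rho N^*+\eta\xi$ and $\rho x+N=\rho T(z)+\eta g'$, which gives the identity.

For fixed $(x,N)$, the map $\zeta\mapsto\xi$ has symmetric Jacobian $\rho^2\mathbf I+\eta^2(\mathbf I+\nabla u)^{-1}\succeq\rho^2\mathbf I$. It is therefore a diffeomorphism. By concavity of the logarithm,

$$h(\xi|x,N)\ge h(\zeta)-\eta^2\,\mathbb E\log\det(\mathbf I+\nabla u).$$

Since $h(\xi)=h(\zeta)$, Lemma 3(b) finishes the proof. ∎

**Proposition 2.** In model (1), let $\sigma=1$ and $\Sigma_{x_1|y_1}\preceq\delta\mathbf I$, with $0<\delta\le1$. Put $\mathcal E=\mathrm{tr}\,\Sigma_{x_1|y_1}+\mathrm{tr}\,\Sigma_{x_2|y_2}$. For $0<\eta<1$ and every integer $J\ge2$,

$$I(x_1;x_2|v,y)\le3\eta^2k+2\eta^{-1}\kappa^{1/4}\mathcal E,\qquad\kappa=J^{CJ}\delta^{1/3}+e^{-\eta^2J}.$$

*Proof.* Subtracting conditional means, assume that $\mathbb E[x_i|y_i]=0$. Let $\rho=\sqrt{1-\eta^2}$, and let $N_0,\zeta_1,\zeta_2$ be independent standard Gaussian vectors, independent of $(x,y)$.

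*Representation of the mixture.* Apply Lemma 4, given $y_1$, to $(x_1,N_0,\zeta_1)$, obtaining $(N_1,\xi_1)$. Then $y_1$, $N_1$, $\xi_1$, $(x_2,y_2)$ and $\zeta_2$ are mutually independent. Apply Lemma 4 again, given $y_2$, to $(x_2,N_1,\zeta_2)$, obtaining $(N_2,\xi_2)$.

Write $z_i=\rho N_i+\eta\xi_i$, and let $u_i=u_i(y_i,z_i)$ be the two convex gradients. Then

$$v':=\rho(x_1+x_2)+N_0=\rho x_2+N_1+\rho u_1=N_2+\rho(u_1+u_2). \tag{12}$$

The variables $y_1,y_2,\xi_1,\xi_2,N_2$ are mutually independent, and $(y_1,\xi_1)$ is independent of $(N_1,N_2)$.

Put $w_i=\mathbb E\langle u_i,z_i\rangle$. Lemma 3(a) gives $w_i\ge0$, $2w_i+\mathbb E|u_i|^2\le\mathcal E$ and $\mathbb Eu_1u_1^T\preceq\delta\mathbf I$. We also have $\mathbb E[u_1|N_1,N_2]=\mathsf S_\rho u_1(N_1)$ and $N_2-N_1=\rho(x_2-u_2)$. Lemma 2 and Cauchy–Schwarz yield

$$\Delta:=|\mathbb E\langle u_1,N_2-N_1\rangle|\le2\sqrt\kappa\,\mathcal E. \tag{13}$$

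*The hints $\xi_i$ carry little information.* Let $o=(v',\xi_1,\xi_2,y)$. By Lemma 4,

$$I(\xi_1;x_2,v'|y)\le I(\xi_1;x_1,N_0|y_1)\le\eta^2k_1.$$

The vector $\xi_2$ is a function of $(y_2,x_2,N_1,\zeta_2)$, and $\zeta_2$ is independent of $(y,x_2,N_1,v',\xi_1)$. Hence

$$I(\xi_2;x_2,v',\xi_1|y)\le I(\xi_2;x_2,N_1|y_2)\le\eta^2k_2.$$

Since $v'$ is a degraded version of $v$, the chain rule gives

$$I(x_2;o|y)\le I(x_2;v|y)+\eta^2k. \tag{14}$$

*Little is left to learn about $u_1$.* Apply Lemma 3(b) to the centered conditional law of $\rho u_1/\eta$ given $o$. It produces a standard Gaussian $z^*$, independent of $o$, with

$$I(u_1;\rho u_1+\eta g|o)\le\beta/\eta,\qquad\beta:=\mathbb E\langle u_1,z^*\rangle\ge0. \tag{15}$$

Draw $N'$ from the conditional law of $N_2$ given $o$, conditionally independently of all other variables. Put $z_i'=\rho N'+\eta\xi_i$ and $a_i=\mathbb E\langle u_i,z_i'\rangle$.

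The pair $(N',o)$ has the law of $(N_2,o)$. So each $z_i'$ is standard Gaussian and independent of $y$, and Lemma 3(c) gives $a_i\le w_i$. By (12),

$$a_1+a_2-w_1-w_2=\rho\,\mathbb E\langle u_1,N_2-N_1\rangle+\mathbb E\langle v'-N_2,N'-N_2\rangle.$$

As $v'$ is part of $o$, the last term equals $\frac12\mathbb E|N'-N_2|^2\ge0$. Therefore $w_1-a_1\le\Delta$.

The vector $z^*$ is independent of $(o,N')$. For every angle $\theta$, the vector $z_1'\cos\theta+z^*\sin\theta$ is thus standard Gaussian and independent of $y$. Lemma 3(c), optimized over $\theta$, gives $a_1^2+\beta^2\le w_1^2$. With (13),

$$\beta^2\le2w_1\Delta\le2\sqrt\kappa\,\mathcal E^2. \tag{16}$$

*Conclusion.* By (12), the vector $v''=v'-\rho u_1-\eta g$ equals $\rho x_2+N_1-\eta g$. It is an interference-free observation of $x_2$ with precision $\rho^2/(1+\eta^2)\ge1-2\eta^2$. Concavity, the chain rule and data processing give

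$$(1-2\eta^2)k_2\le I(x_2;v''|y)\le I(x_2;o|y)+I(u_1;\rho u_1+\eta g|o).$$

Now insert (14)–(16), and note that $I(x_1;x_2|v,y)=k_2-I(x_2;v|y)$ by (2). ∎

## APPENDIX C. THE FILTERING STEP AND PROOF OF THEOREM 1

By scaling, take $\sigma=1$. Let $\mathcal J$ and $M$ be the functions of Fact 1 for $(x_1,y_1)$.

**Lemma 5.** For every $\tau>0$ there is a symmetric matrix $0\prec B\preceq\mathbf I$ such that $W=\mathrm{Im}(\mathbf I-B)$ has dimension at most $2k_1/\tau$ and

$$t\,BM(tB^2)B\preceq\tau\mathbf I\qquad\text{for all }0<t\le1. \tag{17}$$

*Proof.* Maximize

$$\frac\tau2\log\det Q-\int_0^1\mathcal J(tQ)\,\frac{dt}t$$

over $0\prec Q\preceq\mathbf I$. By Fact 1, the integral is finite, nonnegative and differentiable in $Q$. The objective tends to $-\infty$ as $\det Q\to0$, so a maximizer $Q$ exists. Twice the gradient at $Q$ is

$$\Lambda=\tau Q^{-1}-\bar M,\qquad\bar M=\int_0^1M(tQ)\,dt.$$

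Any small decrease of $Q$ is feasible, so $\Lambda\succeq0$. Moving toward $\mathbf I$ is also feasible, so $\mathrm{tr}\,\Lambda(\mathbf I-Q)\le0$. Together these give $\Lambda(\mathbf I-Q)=0$.

Let $B=Q^{1/2}$, so that $W=\mathrm{Im}(\mathbf I-Q)$ and $BW=W$. The matrix $B\bar MB=\tau\mathbf I-B\Lambda B$ is at most $\tau\mathbf I$ and acts as $\tau\mathbf I$ on $W$. Consequently

$$\tau\dim W\le\mathrm{tr}\,Q\bar M=2\mathcal J(Q)\le2k_1.$$

Finally, $tM(tQ)\preceq\bar M$ because $M$ is nonincreasing. This proves (17). ∎

*Proof of Theorem 1.* Choose $R=2^r$ in $[6/\varepsilon,12/\varepsilon)$, with $r$ an integer, and set

$$\eta^2=\frac\varepsilon{9r},\qquad\kappa_0=\Big(\frac{\varepsilon\eta}{12R}\Big)^4,\qquad J=\Big\lceil\eta^{-2}\log\frac2{\kappa_0}\Big\rceil.$$

With the constant $C$ of Proposition 2, let $\delta=(\kappa_0J^{-CJ}/2)^3$, so that $\kappa\le\kappa_0$. Let $B_1,W_1$ come from Lemma 5 with $\tau=2\delta/R$. Then $\dim W_1\le(R/\delta)k_1$. Since $J=O(\varepsilon^{-1}\log^2(1/\varepsilon))$, we have $R/\delta\le L$.

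Write $\tilde x_i=B_1x_i$, and define

$$F(t)=\sum_{i=1}^2I(x_i;\sqrt t\,\tilde x_i+g|y_i),$$

$$\mathcal I(a,b)=I\big(x;\ \sqrt a(\tilde x_1+\tilde x_2)+g,\ \sqrt b(\tilde x_1-\tilde x_2)+g'\ \big|\ y\big).$$

The function $F$ is concave and nondecreasing, with $F(0+)=0$ and $F(1)\le k$. By (2), the left side of (3) equals $F(1)-\mathcal I(1,0)$, and

$$\mathcal I(a,b)\le F(a+b). \tag{18}$$

When $a=b$, a rotation turns the two observations into separate observations $\sqrt{2b}\,\tilde x_i+g_i$. Thus $\mathcal I(b,b)=F(2b)$.

*One scale.* Let $0<b\le1/R$. We apply Proposition 2 to the sources $\sqrt{(R-2)b}\,\tilde x_i$ with side information $(y_i,\sqrt{2b}\,\tilde x_i+g_i)$. These two pairs are independent, and they have the following properties.

- By (17), the first innovation covariance is at most $(R\tau/2)\mathbf I=\delta\mathbf I$.
- The total innovation information is $F(Rb)-F(2b)$.
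- The total innovation energy is $2(R-2)b\,F'(2b)\le2R[F(2b)-F(b)]$.
- By (2), the interference is $D(b):=F(Rb)-\mathcal I((R-1)b,b)$.

Therefore

$$D(b)\le3\eta^2[F(Rb)-F(b)]+4R\eta^{-1}\kappa_0^{1/4}[F(2b)-F(b)].$$

At the points $b_l=2^{-l}/R$ both brackets telescope, and we obtain

$$\sum_{l\ge0}D(b_l)\le\big(3\eta^2r+4R\eta^{-1}\kappa_0^{1/4}\big)k=\tfrac23\varepsilon k. \tag{19}$$

*Sum over scales.* The increment $\mathcal I(a,2b)-\mathcal I(a,b)$ is the conditional entropy of one more observation of the difference, minus the entropy of its noise. It is therefore nonincreasing in $a$. For $b=b_l$, (18) and concavity give

$$\begin{aligned}\mathcal I(1,2b)-\mathcal I(1,b)&\le\mathcal I((R-1)b,2b)-\mathcal I((R-1)b,b)\\&\le F((R+1)b)-F(Rb)+D(b)\\&\le\tfrac2R[F(Rb)-F(Rb/2)]+D(b).\end{aligned}$$

Second moments are finite, so $\mathcal I(1,b)\to\mathcal I(1,0)$ as $b\to0$. Summing over $l\ge1$ yields

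$$\mathcal I(1,b_0)-\mathcal I(1,0)\le\frac{2k}R+\sum_{l\ge1}D(b_l).$$

Also $\mathcal I(1,b_0)\ge\mathcal I((R-1)b_0,b_0)=F(1)-D(b_0)$. With (19) and $2/R\le\varepsilon/3$, this proves (3).

The observation in (3) can be generated from $v$ as

$$\tilde v=B_1v+\sigma(\mathbf I-B_1^2)^{1/2}g'. \tag{20}$$

Since $P_1\preceq B_1^2$, inequality (4) follows from (2), (3) and data processing. ∎

*Proof of Remark 3.1.* In Lemma 5 we have $\bar MW=\tau Q^{-1}W=W$ and $\bar M\preceq M(0)=\Sigma_{x_1|y_1}/\sigma^2$. Hence $W_1\subseteq\mathrm{Im}\,\Sigma_{x_1|y_1}$. If $M(0)\preceq\mathbf I/L\prec\tau\mathbf I$, then $B\bar MB$ has no eigenvalue $\tau$, so $W_1=\{0\}$.

In the Gaussian case, (17) at $t=1$ reads $S(\mathbf I+S)^{-1}\preceq\tau\mathbf I$, where $S=BM(0)B$. Every unit vector $w\in W_1^\perp$ thus satisfies $w^T\Sigma_{x_1|y_1}w\le\sigma^2\tau/(1-\tau)$. For small $\sigma$, no such vector lies in $\mathrm{Im}\,\Sigma_{x_1|y_1}$, which forces equality. ∎

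## APPENDIX D. PROOFS OF THEOREMS 2–4

*Proof of Theorem 2.* Take $\tilde v$ from (20). Given $x_2$, the pair $(\tilde v,q_1)$ observes $x_1$ with precision $(B_1^2+\varepsilon P_1)/\sigma^2\preceq(1+\varepsilon)B_1^2/\sigma^2$. By (2), concavity and (3),

$$\begin{aligned}I(x;\tilde v,q_1|y)&\le(1+\varepsilon)I(x_1;\tilde v|x_2,y)+I(x_2;\tilde v|x_1,y)\\&\le I(x;\tilde v|y)+2\varepsilon k.\end{aligned}$$

So $I(x_1;q_1|\tilde v,y)\le2\varepsilon k$. Conditioning on $v$ in place of $\tilde v$ can only lower the entropy of $q_1$. This proves (5) for $i=1$, and the case $i=2$ is symmetric.

Fact 1, with side information $(v,y)$, turns (5) into $\mathbb E|P_ie_i|^2\le4\sigma^2k$. Applied to the sum, it gives $\mathbb E|e_1+e_2|^2\le2\sigma^2I(x;v|y)\le2\sigma^2k$. Hence

$$\mathbb E|P_2e_1|^2\le2\,\mathbb E|P_2e_2|^2+2\,\mathbb E|e_1+e_2|^2\le12\sigma^2k,$$

and likewise for $P_1e_2$. This proves (6). The kernel of $P_1+P_2$ is $W_1\cap W_2$, so $P_1+P_2\succeq\lambda P$, which gives the last assertion. ∎

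*Proof of Theorem 3.* Assume statement 1. For fixed $\varepsilon$, (4) gives $I(x_1;v|y)\ge(1-o(1))k_1-\varepsilon k$. Since $k=O(k_1)$ and $\varepsilon$ is arbitrary, statement 2 follows.

Conversely, given subspaces $W$ of dimension $O(k_1)$, fix $a>0$. Let $x_2$ be Gaussian with covariance $a\sigma^2P_W$ and no side information, so that $k_2=\frac12\dim W\log(1+a)=O(k_1)$. Splitting $v$ into its components in $W^\perp$ and $W$ gives

$$I(x_1;v|y)\le I(x_1;P_{W^\perp}x_1+\sigma g|y_1)+\frac{\mathrm{tr}\,\Sigma_{x_1|y_1}}{2(1+a)\sigma^2}.$$

Apply statement 2 and the energy assumption, and then let $a\to\infty$. ∎

*Proof of Theorem 4.* Let $P_1^\sigma$ be the projection given by Theorem 1 at noise level $\sigma$. By compactness, it converges to a projection $P_1$ along some sequence $\sigma\to0$, chosen using only the law of $(x_1,y_1)$. Since $k_1\le H_1$, the kernel $W_1$ of $P_1$ has dimension at most $LH_1$.

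Two values of $x_1$ with different images under $P_1$ have images under $P_1^\sigma$ that eventually stay a fixed distance apart. So $P_1x_1$ can be decoded with vanishing error probability from $q_1=\sqrt\varepsilon P_1^\sigma x_1+\sigma g_1$, and also from $P_1^\sigma x_1+\sigma g$. Fano's inequality gives $H(P_1x_1|q_1)\to0$. By (5),

$$\begin{aligned}H(P_1x_1|x_1+x_2,y)&\le H(P_1x_1|v,y)\\&\le I(x_1;q_1|v,y)+H(P_1x_1|q_1)\\&\le2\varepsilon(H_1+H_2)+o(1).\end{aligned}$$

This proves (7) for $i=1$, and the case $i=2$ is symmetric. Given the sum, $P_1x_1$ and $P_2x_2$ determine both $P_1x_i$ and $P_2x_i$, and hence $Px_i$, for $i=1,2$. This proves (8). ∎
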